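# Δ-DOGS with Cubic Splines: Global Convergence and Optimal Rates for Smooth Functions with Interior Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem for the Delaunay-based optimization algorithm Δ-DOGS assumes that a tuning parameter $K$ dominates the Hessian of the interpolation error at every step. We remove this assumption for the cubic spline that the algorithm uses. Let $f$ be of class $C^\nu$ on a box in $\mathbb R^d$, where $(d+3)/2<\nu<d+3$, with no global minimizer on the boundary. If $K$ exceeds a threshold that is independent of the initial points, the unmodified algorithm, with exact inner minimization, converges and gives a valid lower bound at every step. We determine the order of the number of steps needed to certify a given accuracy. After $n$ steps the minimizer of the spline has error $O(n^{-\nu/d})$, which is the optimal worst-case rate. Boundary minimizers are covered after a change of variables. Examples show that the original assumption can fail, and that in odd dimensions $d\ge3$ no such threshold in terms of the $C^\nu$ norm exists when $\nu<(d+1)/2$.

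## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ x\in B=\{x\in\mathbb R^d: a_i\le x^{(i)}\le b_i\},\tag{1}$$

where $a_i<b_i$ and only values of $f$ are available. The minimum is denoted by $f^*$.

One class of methods for (1) builds lower bounds from a known Lipschitz constant. Their cost is governed by the integral of $(f-f^*+\delta)^{-d}$, where $\delta$ is the accuracy to be certified. This was shown by Hansen, Jaumard and Lu [12] for $d=1$, and by Bachoc, Cesari and Gerchinovitz [1] in general.

A second class uses a global interpolant. Gutmann's radial basis function method [10] converges because its points become dense. For Kriging with a Matérn kernel of parameter $\alpha$, Bull [7] and Iwazaki [13] obtain the rate $n^{-\alpha/d}$, up to logarithms, on the native space of the kernel. The cubic kernel $|x|^3$ has the smoothness of the case $\alpha=3/2$. For a fixed kernel, these bounds do not improve when $f$ is smoother.

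The Δ-DOGS algorithm of Beyhaghi, Cavaglieri and Bewley [4] belongs to the second class. It evaluates $f$ at a minimizer of $p_n-Ke_n$, where $p_n$ is the cubic polyharmonic spline and $e_n$ is built on a Delaunay triangulation. Theorem 1 of [4] asserts global convergence if, at every step,

$$K\ge\tfrac12\lambda_{\max}\big(\nabla^2f-\nabla^2p_n\big)\quad\text{on the simplex containing a global minimizer.}\tag{2}$$

Later versions add boundary projections [5], grids [3] and inexact evaluations [2]. Their analyses still assume uniform derivative bounds on the interpolants; see, for example, [2, Assumption 1].

Condition (2) concerns splines that the algorithm has yet to produce, and smoothness of $f$ does not imply it. In Section 3 we give a cubic polynomial for which, whatever $K$ is, some initial set violates (2).

The theorems below make no assumption on the splines. They hold for $f\in C^\nu(B)$ with $(d+3)/2<\nu<d+3$.

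- If some global minimizer is interior and $K$ is large, the minimum of $p_n-Ke_n$ is always a lower bound for $f^*$, and the algorithm converges (Theorem 1).
- If all global minimizers are interior and $K$ is large, certifying accuracy $\delta$ takes on the order of $\int_B(K/(f-f^*+\delta))^{d/2}dx$ steps, up to the size of the initial set. The minimizer of $p_n$ has error $O(n^{-\nu/d})$ (Theorem 2).
- For every $K>0$, each limit point is critical on its face of $B$, and the limiting error is $O(K^{-3})$ (Theorem 3).

A quadratic uncertainty function suggests the rate $n^{-2/d}$. Our exponent $\nu/d$ is always larger, and it exceeds $1$ in any dimension once $\nu>d$. High-order interpolation on a uniform grid also attains $n^{-\nu/d}$ [15]. Here that rate is obtained with a fixed cubic kernel, by a run that also converges geometrically when the minimizers are nondegenerate. The price is more smoothness than the two derivatives in (2). Section 3 shows that in odd dimensions the requirement is within one derivative of what is necessary.

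The closest interpolation results are those of Matveev [14] and Hangelbroek [11]. The latter obtains the local orders of DeVore and Ron [8] for splines of integer order, on separated points with a prescribed slowly varying density. Our points need not be separated, and the order is fractional when $d$ is even. Moreover, their density is controlled only through the interpolation error itself. We resolve this circularity by an induction on scales, in the manner of Caccioppoli and Campanato estimates. The idea that a derivative-free method can correct its own geometry appears, for trust regions, in [18].

Section 2 states the algorithm and proves the theorems. Section 3 treats test functions and counterexamples, and Section 4 lists what remains open.

## 2 Description and analysis of the algorithm

Let $V$ be the vertex set of $B$. The following is Algorithm 1 of [4].

**Algorithm 1.** *Choose $K>0$ and a finite set $S_1$ with $V\subset S_1\subset B$. For $n=1,2,\dots$:*

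1. *Compute the cubic spline $p_n$ that interpolates $f$ on $S_n$.*
2. *Compute a Delaunay triangulation of $S_n$. On a simplex with circumcenter $z$ and circumradius $\varrho$, set $e_n(x)=\varrho^2-|x-z|^2$.*
3. *Find a global minimizer $x_n$ of the search function $c_n=p_n-Ke_n$ on $B$, and set $\ell_n=c_n(x_n)$.*
4. *Evaluate $f(x_n)$ and set $S_{n+1}=S_n\cup\{x_n\}$.*

We record the best value, the gap, and a minimizer of the spline:

$$m_n=\min_{S_{n+1}}f,\qquad \delta_n=m_n-\max_{j\le n}\ell_j,\qquad \hat x_n\in\operatorname*{argmin}_B p_n .$$

The sequences $m_n$ and $\delta_n$ are nonincreasing.

For $k=\lceil\nu\rceil-1$, the $C^\nu$ norm bounds the derivatives of order at most $k$ and the $(\nu-k)$-Hölder constants of those of order $k$. Throughout this section we assume

$$s=\frac{d+3}{2},\qquad s<\nu<2s,\qquad \|f\|_{C^\nu(B)}\le M.\tag{3}$$

In particular $\nu>2$. Dividing $f$ and $K$ by $M$ does not change the points, so **we take $M=1$ in all lemmas and proofs of this section**. We extend $f$ to $\mathbb R^d$, with bounded $C^\nu$ norm and support in a fixed ball. We also fix a constant $L$ such that

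$$|f(x)-f(z)-\nabla f(z)\cdot(x-z)|\le L|x-z|^2\qquad(x,z\in B).\tag{4}$$

Constants $C$ depend on $d,\nu,B$, and on further parameters where stated, but not on $K$, $n$ or the points. The closed ball with center $z$ and radius $r$ is $U(z,r)$. The $3^d$ faces of $B$ include the vertices and $B$ itself. The *face of a point* is the one containing it in its relative interior.

### 2.1 Polyharmonic spline interpolation

Let $S$ be finite with $V\subset S\subset B$. The spline $I_Sg$ is the function

$$\sum_{y\in S}w_y|x-y|^3+\text{affine},\qquad \sum w_y=0,\quad\sum w_yy=0,$$

that equals $g$ on $S$. We write $p=I_Sf$ and $u=p-f$, with a subscript $n$ when $S=S_n$.

On sums of splines and functions in $H^s(\mathbb R^d)$, define the seminorm $|g|_*^2=\int|\xi|^{d-1}|\widehat{\nabla^2g}|^2d\xi$. By Duchon's theorem [9], $I_Sg$ exists, is unique, and is orthogonal in this seminorm to every such function vanishing on $S$. Hence $|I_Sg|_*\le|g|_*$. We also have

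$$|\nabla g(x)-\nabla g(y)|\le C|g|_*|x-y|^{1/2},\qquad \|g\|_{C^1(B)}\le C|g|_*\ \text{ if } g|_V=0.\tag{5}$$

The first inequality is the homogeneous Sobolev embedding, since $s-d/2=3/2$. The second follows from it, because a first-order Taylor polynomial is controlled by its values on $V$.

**Lemma 1.** *There is a constant $A$ such that, for every $S$, every $z\in B$ and all $x,y\in\mathbb R^d$,*

$$|\nabla u(x)-\nabla u(y)|\le A|x-y|^{1/2},\qquad|\nabla u(z)|\le A,\qquad |u(x)|\le A(1+|x-z|)^{3/2}.$$

*Proof.* Since $\nu>s$, we have $|u|_*\le2|f|_*\le C$. Apply (5) and integrate from $z$. □

The next estimate is local and scale invariant. It holds however the points are arranged.

**Lemma 2.** *There is $C_1\ge1$ with the following property. Let $z\in\mathbb R^d$, $r>0$ and $Q\ge1$. If $|u(x)|\le Q(r+|x-z|)^\nu$ on $\mathbb R^d$, then $|\nabla u|\le C_1Qr^{\nu-1}$ on $U(z,r)$.*

*Proof.* Put $\mathcal A=(-\Delta)^s$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\eta=\langle x\rangle^{-\beta}$, where

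$$\max(\nu,3)+d/2<\beta<2s+d/2 .$$

*Step 1: the operator $\eta\mathcal A\eta^{-1}-\mathcal A$ is bounded from $H^{s-1}$ to $H^{-s}$.*

Take $\chi\in C_c^\infty$ equal to $1$ near $0$. Let $k_0$ and $k_1$ be the convolution kernels with symbols $\chi|\xi|^{2s}$ and $(1-\chi)|\xi|^{2s}$. We use two standard consequences of dyadic decomposition (cf. [20, Chapter VI]). First, $|k_0(x)|\le C\langle x\rangle^{-d-2s}$. Second, $x^\alpha k_1$ has a smooth symbol of order $2s-|\alpha|$, and when this order is negative, $\langle x\rangle^Nx^\alpha k_1$ is an integrable function for every $N$.

Consider the kernel $k_0(x-y)\eta(x)/\eta(y)$. Where $\langle y\rangle\le2\langle x\rangle$, it is bounded by the integrable convolution kernel $C\langle x-y\rangle^{-d-2s}$. Elsewhere $|x-y|\ge\langle y\rangle/2$, so it is bounded by $C\langle x\rangle^{-\beta}\langle y\rangle^{\beta-d-2s}$, which lies in $L^2(dx\,dy)$. This kernel therefore acts boundedly on $L^2$, and so does $k_0(x-y)$.

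For $k_1$, note that $2s$ is an integer and expand $\eta$ about $y$:

$$\frac{\eta(x)}{\eta(y)}-1=\sum_{1\le|\alpha|\le2s}(x-y)^\alpha\frac{\partial^\alpha\eta(y)}{\alpha!\,\eta(y)}+\sum_{|\alpha|=2s+1}(x-y)^\alpha R_\alpha(x,y).$$

The functions $\partial^\alpha\eta/\eta$ are bounded together with all their derivatives. After multiplication by $k_1(x-y)$, each term of the first sum is thus a bounded multiplier on $H^{s-1}$ followed by an operator of order at most $2s-1$. The $R_\alpha$ are smooth and satisfy $|R_\alpha|\le C\langle x-y\rangle^\beta$. Hence the second sum gives a kernel dominated by an integrable function of $x-y$, which acts boundedly on $L^2$. This completes Step 1.

It follows that $\mathfrak b(v,w)=(\eta\mathcal A\eta^{-1}v,w)_{L^2}$ extends from Schwartz functions to a bounded form on $H^s\times H^s$. Interpolating $H^{s-1}$ between $L^2$ and $H^s$ gives

$$\mathfrak b(v,v)\ge C^{-1}\|v\|_{H^s}^2-C\|v\|_{L^2}^2.\tag{6}$$

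*Step 2: rescaling.* Set $\tilde f(x)=r^{-\nu}f(z+rx)$, and define $\tilde p$ and $\tilde u$ in the same way. Let $T$ be the Taylor polynomial of $\tilde f$ at $0$ of degree $k$. Put $g=\eta(\tilde f-T)$ and $v=\eta\tilde u$. By hypothesis, $\|v\|_{L^2}\le CQ$.

The rescaling preserves the Hölder constants of the $k$-th derivatives. So the $C^\nu$ norm of $g$ on $j+[-1,1]^d$, $j\in\mathbb Z^d$, is at most $C\langle j\rangle^{\nu-\beta}$. These numbers are square summable and $\nu>s$. A partition of unity therefore gives $\|g\|_{H^s}\le C$.

*Step 3: an orthogonality relation.* The function $P=\tilde p-T$ is a sum $\sum\tilde w_y|x-y|^3$ over the rescaled nodes, plus a polynomial of degree at most $k$. Since $|x|^3\in H^s_{\rm loc}$, our choice of $\beta$ gives $v+g=\eta P\in H^s$.

For a Schwartz function $\varphi$ we have $\mathcal A\varphi=O(\langle x\rangle^{-d-2s})$, so $\eta^{-1}\mathcal A\varphi\in L^2$. The moments of $\mathcal A\varphi$ of order less than $2s$ vanish. Also, $|x|^3$ is a constant multiple of a fundamental solution of $\mathcal A$. Thus, for Schwartz $w$ and a dimensional constant $\sigma_d$,

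$$\mathfrak b(\eta P,w)=\int P\,\mathcal A(\eta w)\,dx=\sigma_d\sum\tilde w_y\,\eta(y)w(y).$$

By continuity, the first and last expressions agree for all $w\in H^s$. As $v$ vanishes at the nodes, $\mathfrak b(v+g,v)=0$. Now (6) yields

$$\|v\|_{H^s}\le C\big(\|v\|_{L^2}+\|g\|_{H^s}\big)\le CQ.$$

The embedding $H^s\subset C^1$ bounds $\nabla\tilde u$ by $CQ$ on $U(0,1)$. Scaling back proves the lemma. □

### 2.2 Uncertainty function

Let $e$ be the uncertainty function of $S$. The following properties are standard; see [16, 5].

**Lemma 3.** *Let $x\in B$ have barycentric coordinates $\lambda_i$ in a Delaunay simplex with vertices $y_i$.*

*(a) $e(x)=\sum\lambda_i|y_i-x|^2$. In particular, $\operatorname{dist}(x,S)^2\le e(x)\le(\operatorname{diam}B)^2$.*

*(b) If $x$ lies in a face $F$, and $|y-z|\ge\varrho$ for all $y\in S\cap F$, then $e(x)\ge\varrho^2-|x-z|^2$.*

*(c) If $x=\sum\mu_yy$ is any convex combination of points of $S$, then $e(x)\le\sum\mu_y|y-x|^2$.*

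*Proof.* For every convex combination $x=\sum\mu_yy$ and every $z$,

$$\sum\mu_y|y-x|^2=\sum\mu_y|y-z|^2-|x-z|^2.\tag{7}$$

Taking $z$ to be the circumcenter gives (a). It also gives (c), because the open circumball contains no point of $S$. For (b), combine (a) and (7), noting that every $y_i$ with $\lambda_i>0$ lies in $F$. □

### 2.3 Minimization of the search function

**Lemma 4.** *Let $K>0$, and let $y\in S_n$ belong to the face of $x_n$. Then*

$$f(y)-\ell_n\le K|y-x_n|^2+p_n(y)-p_n(x_n)-\nabla p_n(x_n)\cdot(y-x_n).\tag{8}$$

*Moreover, $\ell_n$, $f(x_n)$ and $m_n$ converge to a common limit $m_\infty$.*

*Proof.* Let $z$ and $\varrho$ be the circumcenter and circumradius of a simplex containing $x_n$. Put $q(x)=p_n(x)-K(\varrho^2-|x-z|^2)$. By Lemma 3(b), $q\ge c_n\ge\ell_n=q(x_n)$ on $B$. Hence $\nabla q(x_n)\cdot(y-x_n)=0$. Since $|y-z|\ge\varrho$, we also have $q(y)\ge f(y)$. Expanding $q(y)-q(x_n)$ gives (8).

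Fix $\tau>0$, and split the relative interior of each face into finitely many pieces of diameter at most $\tau$. For all but finitely many $n$, the piece containing $x_n$ contains an earlier iterate. Then (8) and Lemma 1 give $f(x_n)-\ell_n\le K\tau^2+C\tau$. Thus $\limsup(f(x_n)-\ell_n)\le0$. The conclusion follows because $\ell_n\le m_{n-1}$, $f(x_n)\ge m_n$, and $m_n$ decreases to a limit. □

The inequality $c_n\ge\ell_n$ and Lemma 3(a) give

$$K\operatorname{dist}(x,S_n)^2\le |u_n(x)|+f(x)-\ell_n\qquad(x\in B).\tag{9}$$

So near a minimizer, a small interpolation error forces the points to be dense, unless $\ell_n$ is low. By Lemma 2, dense points reduce the error at the next smaller scale. The following lemma iterates these two facts.

**Lemma 5.** *There is $\kappa\in(0,1)$, and for every $R>0$ there are constants $Q\ge1$ and $K_1$, with the following property. Let $K\ge K_1$, $\rho>0$ and $U(z,R)\subset B$, and suppose that*

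$$\operatorname{dist}(x,S)^2\le\frac{|u(x)|}K+\kappa(\rho+|x-z|)^2\qquad\text{on }U(z,R).\tag{10}$$

*Then $|u(x)|\le Q(\rho+|x-z|)^\nu$ on $\mathbb R^d$.*

*Proof.* By Lemma 1, we can choose $Q\ge1$ such that

$$|u(x)|\le Q(t+|x-z|)^\nu\tag{11}$$

whenever $t>0$ and $t+|x-z|\ge R$. Set $\kappa=1/(2\cdot4^\nu C_1^2)$ and $K_1=2^\nu QR^{\nu-2}/\kappa$.

Let $H(t)$ be the statement that (11) holds for all $x$. It is true for $t\ge R$. It suffices to prove that $H(2t)$ implies $H(t)$ when $t\ge\rho$.

Assume $H(2t)$, and take $x$ with $r:=t+|x-z|<R$. For every $y\in\mathbb R^d$,

$$|u(y)|\le Q(2t+|y-z|)^\nu\le2^\nu Q(r+|y-x|)^\nu .$$

In particular $|u(x)|\le2^\nu QR^{\nu-2}r^2\le\kappa Kr^2$. By (10), a zero of $u$ lies within distance $\sqrt{2\kappa}\,r\le r$ of $x$. Lemma 2, centered at $x$, now gives

$$|u(x)|\le C_12^\nu Qr^{\nu-1}\cdot\sqrt{2\kappa}\,r=Qr^\nu .$$

This proves $H(t)$. □

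**Theorem 1.** *Assume (3), and let some global minimizer $x^*$ be at distance at least $R>0$ from $\partial B$. There is $C_0=C_0(d,\nu,B,R)$ such that, for every $K\ge C_0M$ and every initial set,*

$$\ell_n\le f^*\le m_n\quad\text{for all }n,\qquad \lim\ell_n=\lim m_n=\lim f(x_n)=f^* .$$

*Proof.* Take $C_0=\max(K_1,L/\kappa)$, and suppose that $\ell_n>f^*$. Since $\nabla f(x^*)=0$, we have $f(x)-\ell_n\le L|x-x^*|^2$. By (9), condition (10) holds with $z=x^*$ for every $\rho>0$. Lemma 5 gives $|u_n(x^*)|\le Q\rho^\nu$ for every $\rho>0$, so $p_n(x^*)=f^*$. But then $\ell_n\le c_n(x^*)\le f^*$, a contradiction. The limits follow from Lemma 4. □

### 2.4 Rate of convergence

We now assume that no global minimizer lies on the boundary. Equivalently, for some $\gamma>0$,

$$\min_{\partial B}f\ge f^*+\gamma M.\tag{12}$$

In this subsection constants may depend on $\gamma$.

Let $\Omega=\{z\in B:f(z)\le f^*+\gamma/2\}$ and $R=\gamma/(2\sqrt d)$. Since $|\nabla f|\le\sqrt d$ on $B$, we have $U(z,R)\subset B$ for $z\in\Omega$. After enlarging $L$, Glaeser's inequality $|\nabla f(z)|^2\le4L(f(z)-f^*)$ holds on $B$. This is clear outside $\Omega$, and for $z\in\Omega$ it follows from (4) with $x=z-\nabla f(z)/(2L)$. Inserting it in (4) shows that

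$$\sqrt{f-\ell}\ \text{ is }\sqrt L\text{-Lipschitz on }B\text{ for every }\ell\le f^*.\tag{13}$$

By Lemmas 1 and 3(a), there is also a constant $D$ such that $f-\ell_n\le KD^2$ on $B$ whenever $K\ge1$.

**Lemma 6.** *Let $K$ exceed a sufficiently large constant. Let $\ell\le f^*$ and $h=\sqrt{(f-\ell)/K}$, and suppose that*

$$h(x)\le D,\qquad\operatorname{dist}(x,S)^2\le2h(x)^2+|u(x)|/K\qquad(x\in B).$$

*Define $E(z)=|u(z)|+h(z)\max_{B\cap U(z,h(z))}|\nabla u|$. Then*

$$E\le Ch^\nu\ \text{ on }\Omega,\qquad\qquad E\le Ch\ \text{ and }\ E\le Kh^2/10\ \text{ on }B.$$

*Proof.* Let $z\in\Omega$ and $K\ge2L/\kappa$. By (13), condition (10) holds for every $\rho>\sqrt{2/\kappa}\,h(z)$. Lemmas 5 and 2 give $E(z)\le C\rho^\nu$ for all these $\rho$. Hence $E(z)\le Ch(z)^\nu$. The other two bounds at $z$ follow because $h\le D$, $\nu>2$ and $K$ is large.

If $z\notin\Omega$, then $Kh(z)^2\ge\gamma/2$. Since $|u(z)|\le A$, the hypothesis gives $\operatorname{dist}(z,S)\le Ch(z)$. Since $|\nabla u|\le A$ on $B$, we obtain $E(z)\le Ch(z)$. Finally, $Kh(z)\ge\sqrt{K\gamma/2}$, so $Ch(z)\le Kh(z)^2/10$ for large $K$. □

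Define

$$J(\delta)=\int_B\Big(\frac K{f(x)-f^*+\delta}\Big)^{d/2}dx .$$

**Theorem 2.** *Assume (3) and (12). There is $C=C(d,\nu,B,\gamma)$ such that the following hold for every $K\ge CM$, every initial set and every $n$.*

*(i) We have $0\le m_n-f^*\le\delta_n\le CKn^{-2/d}$. If $\delta_n>0$, then*

$$C^{-1}n\le J(\delta_n)\le C|S_n|.$$

*(ii) We have $f(\hat x_n)-f^*\le CM(\delta_n/K)^{\nu/2}$, and*

$$f(\hat x_n)-f^*\le CM\,n^{-\nu/d}.$$

*Proof.* Take $K\ge\max(1,16L)$ large enough for Theorem 1 and Lemma 6. Theorem 1 gives $\ell_j\le f^*$, so $m_n-f^*\le\delta_n$. Put $h_j=\sqrt{(f-\ell_j)/K}$. By (13), $h_j$ is $\frac14$-Lipschitz.

*Step 1: density.* By (9), Lemma 6 applies to the pair $(S_j,\ell_j)$ and gives $|u_j|\le Kh_j^2/10$. Inserting this in (9), we get

$$\operatorname{dist}(x,S_n)^2\le\operatorname{dist}(x,S_j)^2\le2h_j(x)^2\qquad(x\in B,\ j\le n).\tag{14}$$

So Lemma 6 applies to $(S_n,\ell_j)$ as well.

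*Step 2: separation.* We claim that

$$|y-x_j|\ge h_j(x_j)/2\quad\text{for every }y\in S_j\text{ in the face of }x_j.\tag{15}$$

Write $h=h_j(x_j)$, and suppose that $t=|y-x_j|<h/2$. The first-order Taylor remainder of $u_j$ between $x_j$ and $y$ is at most $2t\max_{[x_j,y]}|\nabla u_j|\le E(x_j)$. Thus (8), (4) and Lemma 6 give

$$Kh_j(y)^2\le(K+L)t^2+E(x_j)\le\Big(\frac{17}{64}+\frac1{10}\Big)Kh^2 .$$

The Lipschitz bound gives $h_j(y)\ge\frac78h$, which is a contradiction.

*Step 3: counting.* We count points by integrating a Lipschitz length scale, as Ruppert [17] does for Delaunay refinement. Suppose that $\delta_n>0$, and put $r=\sqrt{(f-f^*+\delta_n)/K}$. Then $r$ is $\frac14$-Lipschitz and $J(\delta_n)=\int_Br^{-d}$.

For $j\le n$, the number $f(x_j)-\ell_j$ is at least $f(x_j)-f^*$, and also at least $\delta_j\ge\delta_n$. Hence $r(x_j)\le\sqrt2\,h_j(x_j)\le\sqrt2D$. If $i<j\le n$ and $x_i,x_j$ have the same face, (15) gives $r(x_j)\le3|x_i-x_j|$. Therefore $r(x_i)+r(x_j)<8|x_i-x_j|$.

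So the balls $U(x_j,r(x_j)/8)$ associated with one face are disjoint. Each meets $B$ in volume at least $C^{-1}r(x_j)^d$, and $r\le2r(x_j)$ there. Each thus contributes at least $C^{-1}$ to the integral. Summing over the faces gives $n\le CJ(\delta_n)$. Since $J(\delta)\le\operatorname{vol}(B)(K/\delta)^{d/2}$, we also get $\delta_n\le CKn^{-2/d}$.

For the other inequality, choose $j\le n$ with $\ell_j$ largest. Then $f^*-\ell_j\le\delta_n$, so $h_j\le r$. By (14), each $x\in B$ has a nearest point $y\in S_n$ with $|x-y|\le\sqrt2\,r(x)$. The Lipschitz bound gives $\frac23r(y)\le r(x)\le2r(y)$, and so $|x-y|\le3r(y)$. The points nearest to a given $y$ therefore contribute at most $C$ to the integral. This proves (i).

*Step 4: the minimizer of the spline.* Fix $j\le n$ and a global minimizer $x^*$. Put $h_*=h_j(x^*)$ and $\hat h=h_j(\hat x_n)$. Since $p_n(\hat x_n)\le p_n(x^*)$, Lemma 6 for $(S_n,\ell_j)$ gives

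$$K(\hat h^2-h_*^2)=f(\hat x_n)-f^*\le E(\hat x_n)+E(x^*)\le K(\hat h^2+h_*^2)/10 .$$

Hence $\hat h\le2h_*$. If $\hat x_n\in\Omega$, then $E(\hat x_n)+E(x^*)\le Ch_*^\nu$. Otherwise $\gamma/2<f(\hat x_n)-f^*\le Ch_*$, so $h_*$ is bounded below and $h_*\le Ch_*^\nu$. In both cases,

$$f(\hat x_n)-f^*\le Ch_j(x^*)^\nu\qquad(j\le n).\tag{16}$$

For the largest $\ell_j$ we have $h_j(x^*)^2\le\delta_n/K$. Together with (i), this proves (ii). □

**Remark 1.** Since $|S_n|<n+|S_1|$, part (i) determines the cost of certification up to constant factors and the size of the initial set. Part (ii) requires one further evaluation, at $\hat x_n$. The proofs use only that $S_{n+1}\supset S_n\cup\{x_n\}$. Both theorems therefore remain true if finitely many other points, such as $\hat x_n$ or the output of a local search, are added at each step.

**Remark 2.** For small $\gamma$ the exponent $\nu/d$ is optimal, by the classical hidden-bump argument [15]. Take a smooth $f_0\ge0$ of norm at most $M/2$ that vanishes on a subcube and is at least $\gamma M$ on $\partial B$. The $N$ evaluations and the final output of a deterministic method, run on $f_0$, miss a ball of radius $C^{-1}N^{-1/d}$ in that subcube. Subtracting a bump of height $C^{-1}MN^{-\nu/d}$ there preserves (3), (12) and the output.

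### 2.5 Optimization with other choices of K

The threshold for $K$ is usually unknown. One remedy, also used in [2], is to let $K$ grow. This does not affect the worst-case exponent.

**Corollary 1.** *Assume (3) and (12), and use the parameter $K_n>0$ at step $n$. If $K_n$ exceeds the threshold of Theorem 2 for all $n\ge n_0$, then*

$$f(\hat x_n)-f^*\le CM(n-n_0+1)^{-\nu/d}\qquad(n\ge n_0),$$

*where $C=C(d,\nu,B,\gamma)$. This applies to every sequence $K_n\to\infty$.*

*Proof.* The proofs of $\ell_j\le f^*$ and of (14), (15) and (16) involve only the parameter used at step $j$. These statements thus hold for $j\ge n_0$, with $h_j=\sqrt{(f-\ell_j)/K_j}$. Let $\sigma=\min_{n_0\le j\le n}h_j(x^*)\le D$. By (15), those of $x_{n_0},\dots,x_n$ that have the same face are $\sigma/2$ apart. Hence $\sigma\le C(n-n_0+1)^{-1/d}$, and (16) finishes the proof. □

The next theorem has no condition on the size of $K$ or on the position of the minimizers.

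**Theorem 3.** *Assume (3), and let $K>0$ be fixed. Every limit point of $(x_n)$ is a critical point of the restriction of $f$ to the face of that point, with vertices counted as critical. Moreover,*

$$m_\infty-f^*\le CM^4/K^3 .$$

*If $f$ is real analytic near $B$, then $m_\infty=f^*$ for all $K$ above a threshold that depends on $f$ and $B$ but not on the initial set.*

*Proof.* Let $x_n\to\bar x$ along a subsequence. By Lemma 1 we may assume that $p_n\to\bar p$ in $C^1(B)$ along it. The limit $\bar p$ equals $f$ at every iterate, so $\bar p(\bar x)=f(\bar x)=m_\infty$. Since $p_n\ge\ell_n\to m_\infty$, the point $\bar x$ minimizes $\bar p$ on $B$. Let $F$ be its face, and let $g$ be the component of $\nabla f(\bar x)$ parallel to $F$. Then $\nabla\bar p(\bar x)\cdot g=0$.

Suppose that $g\ne0$. Put $z=\bar x-g/(2L)$ and $\varrho=|g|/(2L)$. By (4), $f(y)\le m_\infty+L(|y-z|^2-\varrho^2)$ for $y\in F$. Every evaluated value is at least $m_\infty$, so $|y-z|\ge\varrho$ for all $y\in S_n\cap F$. For small $t>0$, Lemma 3(b) gives

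$$p_n(\bar x-tg)-\ell_n\ge Ke_n(\bar x-tg)\ge K(t/L-t^2)|g|^2 .$$

Letting $n\to\infty$ and then $t\to0$ yields $\nabla\bar p(\bar x)\cdot g<0$, a contradiction.

Next, expand $u_n$ about $x$ at the vertices $y_i$ of its simplex, where $u_n$ vanishes, and average with the weights $\lambda_i$. Lemmas 1 and 3(a) and Jensen's inequality give

$$|u_n(x)|\le A\sum\lambda_i|y_i-x|^{3/2}\le Ae_n(x)^{3/4}.$$

Hence $\ell_n\le c_n(x^*)\le f^*+\max_{t\ge0}(At^{3/4}-Kt)\le f^*+A^4/K^3$.

Finally, a real analytic function takes only finitely many values on its critical points in a compact set [19]. Applying this to each face shows that $m_\infty$ lies in a finite set determined by $f$. For large $K$, the error bound forces $m_\infty=f^*$. □

### 2.6 Minimizers on the boundary

Condition (12) can always be arranged by a trigonometric substitution, a device that goes back to Box [6], together with a smooth penalty. For $t\in B'=[-\pi,\pi]^d$ and $\mu>0$, set

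$$\Phi(t)^{(i)}=\frac{a_i+b_i}2+\frac{b_i-a_i}2\sin t^{(i)},\qquad g(t)=f(\Phi(t))+\mu\sum_i\big(|t^{(i)}|-\tfrac\pi2\big)_+^{d+4}.$$

Each value of $g$ costs one evaluation of $f$ at a feasible point.

**Corollary 2.** *Assume only (3). Run Algorithm 1 on $g$ over $B'$, and let $\hat t_n$ minimize the spline. If $\mu=M$ and $K\ge CM$, where $C=C(d,\nu,B)$, then $\ell_n\le f^*$, $\ell_n\to f^*$, and*

$$f(\Phi(\hat t_n))-f^*\le CMn^{-\nu/d}.$$

*If instead $\mu=1$ and $K_n\to\infty$, this error is still $O(n^{-\nu/d})$, and neither $M$ nor $\nu$ needs to be known.*

*Proof.* We have $\|g\|_{C^\nu}\le C(M+\mu)$, $g\ge f\circ\Phi$ and $\min g=f^*$. Also $g\ge f^*+\mu$ on $\partial B'$. Apply Theorems 1 and 2 and Corollary 1. □

For $f\in C^\infty(B)$, the second variant has error $O(n^{-1-3/d+\varepsilon})$ for every $\varepsilon>0$.

## 3 Results

Suppose that $f$ satisfies (3) and has finitely many global minimizers, all interior and with positive definite Hessians. Then $f-f^*$ grows quadratically away from them, and $J(\delta)\le C_fK^{d/2}\log(2+1/\delta)$. For $K$ above the threshold, Theorem 2 shows that $\delta_n$ decays geometrically. This covers the standard Rosenbrock and Rastrigin functions on $[-2,2]^2$, which are the test problems of [4].

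The Rosenbrock function has only one critical point. By Theorem 3, the algorithm therefore converges to its minimum for *every* $K>0$, provided that some evaluated value is below $\min_{\partial B}f$.

The next test function satisfies the hypotheses of Theorems 1 and 2. It shows that these theorems cannot be obtained by verifying (2).

**Proposition 1.** *Let $d\ge2$, $B=[-1,1]^d$ and $f(x)=2|x|^2+(x^{(2)})^3$. For every $K>0$ there is an initial set for which (2) fails at the first step.*

*Proof.* Since $f\ge|x|^2$, the unique minimizer is $0$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For small $r$, put $t=r^{7/4}$, $S'=V\cup\{\pm r\mathbf e_1\}$ and $S_1=S'\cup\{-t\mathbf e_2\}$. The spline

$$\Psi(x)=2^{-d}\sum_{v\in V}|x-v|^3-\tfrac12|x-r\mathbf e_1|^3-\tfrac12|x+r\mathbf e_1|^3$$

is even in each coordinate. It thus takes one value on $V$ and one on $\{\pm r\mathbf e_1\}$. By Jensen's inequality, the limit of their difference as $r\to0$ is at least $(2d)^{3/2}-2d^{3/2}>0$.

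On $S'$ we have $f=x^{(2)}+2|x|^2$. Hence $p':=I_{S'}f=x^{(2)}+\alpha\Psi+\alpha'$, with $\alpha$ and $\alpha'$ bounded as $r\to0$. So $\nabla^2p'$ is bounded on $B$, $\nabla p'(0)=\mathbf e_2$, and $p'(0)=O(r^2)$. It follows that $(f-p')(-t\mathbf e_2)=O(t)$.

Consequently, $p_1-p'$ is the interpolant on $S_1$ of a smooth bump of height $O(t)$ and radius $r/2$, centered at $-t\mathbf e_2$. This gives $|p_1-p'|_*=O(tr^{-3/2})\to0$. By (5), $\partial_2p_1=1+o(1)$ between $-t\mathbf e_2$ and $0$, so $p_1(0)=(1+o(1))r^{7/4}$.

Lemma 3(c) gives $e_1(0)\le r^2$. Thus $c_1(0)>f(0)$ for small $r$. Under (2), however, $c_1-f$ would be convex on a simplex containing $0$ and would vanish at its vertices. That would force $c_1(0)\le f(0)$. □

The last example shows that the smoothness assumption must grow with the dimension.

**Proposition 2.** *Let $d\ge3$ be odd, $0<\nu<(d+1)/2$ and $B=[-2,2]^d$. There is $M$ with the following property. For every $K>0$ there are a smooth $f$ and an initial set such that $\|f\|_{C^\nu(B)}\le M$, all global minimizers lie in $U(0,\frac12)$, and $m_n\ge f^*+1$ for all $n$.*

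*Proof.* Here $s\ge3$ is an integer. Put $\omega=1-|x|^2$ and $\lambda=\sum_i(x^{(i)}+2)$. On $B$, the function $\lambda$ vanishes only at the vertex $v=(-2,\dots,-2)$. Fix a smooth $\theta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix also a smooth $\psi$ supported in $U(0,\frac12)$ with $\psi(0)=2d+1$. For $0<\varepsilon\le\min(1/K,1/4)$, define

$$G=(K\omega)^{s-1}\theta(\omega/\varepsilon),\qquad g=G\,\theta(2-\omega/\varepsilon),\qquad f=\lambda-\psi+g .$$

The function $g$ equals $(K\varepsilon)^{s-1}$ times a fixed smooth, compactly supported function of $\omega/\varepsilon$. Hence $\|g\|_{C^\nu}\le CK^{s-1}\varepsilon^{s-1-\nu}$. Since $\nu<s-1$, we can fix $\varepsilon$ so that this is at most $1$. Then $\|f\|_{C^\nu}$ is bounded independently of $K$. Also $f(0)=-1$, and $f\ge0$ outside $U(0,\frac12)$.

Let $S_1$ consist of the points with $\omega\le\varepsilon$ in the uniform grid on $B$ of spacing $h=4/N$. Below, implied constants may depend on $K$ and $\varepsilon$. On $S_1$ we have $f=\lambda+G$, so $p_1=\lambda+G+w$ with $w=I_{S_1}G-G$.

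Where $\omega\ge\varepsilon$, the function $G$ is a polynomial of degree $2s-2$. So $(-\Delta)^sG$ is supported in the shell $0\le\omega\le\varepsilon$, whose points lie within $O(h)$ of $S_1$. Orthogonality and (5) give

$$|w|_*^2\le C\Big|\int w\,(-\Delta)^sG\,dx\Big|=O(h)\,|w|_* .$$

Thus $|w|_*=O(h)$, and $|w(x)|\le O(h)|x-v|\le O(h)\lambda(x)$ on $B$.

If $|x|\ge1+\sqrt d\,h$, the corners of a grid cell containing $x$ belong to $S_1$. Lemma 3(c) with multilinear weights gives $e_1(x)\le h\lambda(x)$. Hence $c_1(x)\ge(1-O(h))\lambda(x)$.

Any other $x$ is a convex combination of points on the sphere of radius $1+\sqrt d\,h$. It is therefore a convex combination of points of $S_1$ of norm $1+O(h)$. Lemma 3(c) and (7) give $e_1(x)\le\omega(x)+O(h)$. Moreover $K\omega-G\le1$, since $K\omega>1$ implies $G=(K\omega)^{s-1}\ge K\omega$. For small $h$ we have $\lambda(x)\ge3$, and so $c_1(x)\ge2-O(h)$.

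For small $h$, the vertex $v\in S_1$ is thus the only minimizer of $c_1$. The algorithm selects it forever, and $m_n=0$. □

In particular, in odd dimensions $d\ge5$, a bound on the $C^2$ norm of $f$ cannot supply a threshold for $K$ that is valid for all initial sets.

## 4 Conclusions

For $f\in C^\nu$ with $(d+3)/2<\nu<d+3$ and only interior global minimizers, Δ-DOGS needs no hypothesis on its cubic splines once $K$ is large. It certifies its own error at a cost described by $J$, and the minimizer of its spline attains the optimal rate $n^{-\nu/d}$. A change of variables extends this rate to arbitrary minimizers, and an increasing $K_n$ removes the need to know the threshold.

Three questions remain open here:

- Our constants are not explicit, and the search function is assumed to be minimized exactly.
- The range $(d+1)/2\le\nu\le(d+3)/2$ is unresolved, and the counterexample below that range is proved only in odd dimensions.
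- If $f$ is not analytic and all its global minimizers lie on $\partial B$, we have not proved that a finite $K$ gives exact convergence without the change of variables. Theorem 3 then gives only criticality and the bound $O(K^{-3})$.

## References

[1] F. Bachoc, T. Cesari and S. Gerchinovitz, *Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates*. NeurIPS, 2021. arXiv:2102.01977.

[2] P. Beyhaghi, R. Alimo and T. Bewley, *A derivative-free optimization algorithm for the efficient minimization of functions obtained via statistical averaging*. arXiv:1910.12393, 2019.

[3] P. Beyhaghi and T. Bewley, *Implementation of Cartesian grids to accelerate Delaunay-based derivative-free optimization*. J. Global Optim. 69, 2017.

[4] P. Beyhaghi, D. Cavaglieri and T. Bewley, *Delaunay-based derivative-free optimization via global surrogates (Δ-DOGS)*. Manuscript, June 2013.

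[5] P. Beyhaghi, D. Cavaglieri and T. Bewley, *Delaunay-based derivative-free optimization via global surrogates, part I: linear constraints*. J. Global Optim. 66, 2016.

[6] M. J. Box, *A comparison of several current optimization methods, and the use of transformations in constrained problems*. Comput. J. 9, 1966.

[7] A. D. Bull, *Convergence rates of efficient global optimization algorithms*. J. Mach. Learn. Res. 12, 2011.

[8] R. DeVore and A. Ron, *Approximation using scattered shifts of a multivariate function*. Trans. Amer. Math. Soc. 362, 2010.

[9] J. Duchon, *Splines minimizing rotation-invariant semi-norms in Sobolev spaces*. In Lecture Notes in Math. 571, Springer, 1977.

[10] H.-M. Gutmann, *A radial basis function method for global optimization*. J. Global Optim. 19, 2001.

[11] T. Hangelbroek, *The penalized Lebesgue constant for surface spline interpolation*. Proc. Amer. Math. Soc. 140, 2012. arXiv:0911.1815.

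[12] P. Hansen, B. Jaumard and S.-H. Lu, *On the number of iterations of Piyavskii's global optimization algorithm*. Math. Oper. Res. 16, 1991.

[13] S. Iwazaki, *Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits*. NeurIPS, 2025. arXiv:2502.19006.

[14] O. V. Matveev, *Spline interpolation of functions of several variables and bases in Sobolev spaces*. Trudy Mat. Inst. Steklov. 198, 1992.

[15] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Math. 1349, Springer, 1988.

[16] V. T. Rajan, *Optimality of the Delaunay triangulation in $\mathbb R^d$*. Discrete Comput. Geom. 12, 1994.

[17] J. Ruppert, *A Delaunay refinement algorithm for quality 2-dimensional mesh generation*. J. Algorithms 18, 1995.

[18] K. Scheinberg and Ph. L. Toint, *Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization*. SIAM J. Optim. 20, 2010.

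[19] J. Souček and V. Souček, *Morse–Sard theorem for real-analytic functions*. Comment. Math. Univ. Carolin. 13, 1972.

[20] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993.
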